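\documentclass[manuscript,screen,nonacm]{acmart}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Next}{\bigcirc}
\newcommand{\cstit}[1]{[\alpha\,\mathit{cstit}\!:#1]}
\newcommand{\dstit}[1]{[\alpha\,\mathit{dstit}\!:#1]}
\newcommand{\Ought}[1]{\odot\cstit{#1}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\Aff}{\operatorname{Aff}}

\begin{document}
\title[Obligations to Many]{Obligations to Many: A Decidability Threshold for Model Checking under Nonlinear Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far model checking of Dominance Act Utilitarianism (DAU) extends to systems that affect several parties.
Shea-Blymyer and Abbas gave a model checker for DAU on weighted automata, and left it to the designer to combine the values of the components of a product.
We let each party collect a discounted sum, with rational weights and its own rational discount factor, and combine the sums with a semialgebraic welfare function.
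We show that every DAU formula can be checked if this function is concave and analytic and the smallest discount factor exceeds the square of the largest.
This includes Nash welfare with positive payoffs.
The condition on the discount factors is tight: for every rational $\gamma\in(0,1)$, one fixed obligation is undecidable for four parties with discount factors $\gamma$ and $\gamma^2$ and a fixed concave quadratic welfare function.
The conditions on the function cannot be dropped either.
Gini welfare is undecidable for any two distinct discount factors that are rational powers of each other, and a non-concave polynomial is undecidable with a single discount factor.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The decisions of a self-driving car affect its passengers, other drivers and pedestrians.
These parties want different things, and they differ in how long they are prepared to wait for them.
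A designer who derives the car's obligations from their interests must combine those interests into one number.
Adding them up ignores how benefits are distributed, so it is common to use a concave \emph{welfare function} instead, such as the Nash product or a sum with a penalty for inequality.

Shea-Blymyer and Abbas~\cite{SA21} showed how to verify obligations in Horty's logic of Dominance Act Utilitarianism (DAU)~\cite{Horty01}.
Their model checker has one numerical step, which finds the best and the worst value of the executions that begin with each action.
They carry out this step for two ways of accumulating weights: the minimum and the discounted sum.
They also propose to apply the algorithm to products of automata, and leave the accumulation function of the product to the application.
We ask which welfare functions the designer can then afford to use.

The answer depends on how much the parties differ in patience.
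Let party $j$ have discount factor $\gamma_j$, and hence discount rate $\ln(1/\gamma_j)$.
The \emph{spread} is the ratio of the largest rate to the smallest:
\[
\theta=\frac{\ln\gmin}{\ln\gmax}\ \geq 1 .
\]
For concave analytic welfare, the critical spread is $2$.
Informally, a decision at time $i$ moves the payoffs by $O(\gmax^i)$, so replacing the welfare function by its tangent causes an error of $O(\gmax^{2i})$.
The least patient party has a stake of order $\gmin^i$ in that decision.
If $\theta<2$, the error eventually falls below every party's stake, and late decisions are governed by a linear problem.
If $\theta\geq2$, a penalty for inequality can outweigh that stake at all times.
For rational $\theta$, we use such a penalty to make a finite automaton simulate an unbounded queue.

Throughout, weights and discount factors are rational and welfare functions are semialgebraic.
Our contributions are to:
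\begin{enumerate}
\item give a model checker for all DAU formulas when the welfare function is concave and analytic and $\theta<2$ (Theorem~\ref{thm:decidable});
\item prove that one fixed obligation is undecidable for four parties and a fixed concave quadratic, for every pair of discount factors whose spread is rational and at least $2$ (Theorem~\ref{thm:undecidable}(a));
\item exhibit, for each rational $p\in(1,2]$, a welfare function whose threshold among rational spreads is exactly $p$ (Corollary~\ref{cor:threshold});
\item prove undecidability at every rational spread above $1$ without smoothness, and at spread $1$ without concavity (Theorem~\ref{thm:undecidable}(b,c)); and
\item show that a model checker for Nash welfare at spread $2$ would solve the open target discounted-sum problem (Proposition~\ref{prop:nash}).
\end{enumerate}
For example, take the quadratic of item 2 and let two parties have discount factor $0.9$.
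Model checking is decidable if the other two have discount factor $0.82$, and undecidable if they have $0.81$.

\paragraph{Paper Organization.}
Section~\ref{sec:dau} defines the logic and the automata.
Section~\ref{sec:mc} gives the model checker, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:nash} examines Nash welfare.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusions} lists what remains open.

\section{Dominance Act Utilitarianism with Several Parties}
\label{sec:dau}
We recall the definitions of~\cite{Horty01,SA21} in the form that we need, and then specify the accumulation functions.

\paragraph{Stit automata.}
A stit automaton $T$ has finitely many states, labeled with atomic propositions, an initial state, and a finite set $\Delta$ of weighted transitions, labeled with actions.
There is at most one transition from one state to another, and we assume that every state has an outgoing transition.
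An \emph{execution} $\xi=\xi[0]\xi[1]\cdots$ is an infinite path from the initial state.
An accumulation function gives it a value $\lambda(\xi)$.

The \emph{histories} of $T$ are its executions, and the \emph{moments} are their finite prefixes.
The root is the empty prefix.
We write $H_m$ for the set of histories that extend $m$.
An \emph{action} of the agent $\alpha$ at $m$ is a non-empty set of histories obtained from $H_m$ by fixing the label of the next transition.
When there are several agents, labels have one component per agent.
Fixing the component of $\alpha$ then gives an action, and fixing all other components gives a \emph{background state}.
With one agent, the only background state is $H_m$.

\paragraph{Dominance.}
For sets of histories $Z$ and $Y$, let
\begin{equation}
\label{eq:order}
Z\leq Y\quad\text{iff}\quad\lambda(h)\leq\lambda(h')\text{ for all }h\in Z,\ h'\in Y.
\end{equation}
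Given $X\subseteq H_m$ and actions $K,K'$ at $m$, write $K\preceq_XK'$ if $K\cap S\cap X\leq K'\cap S\cap X$ for every background state $S$.
Write $K\prec_XK'$ if $K\preceq_XK'$ but not $K'\preceq_XK$.
An action $K$ is \emph{optimal under $X$} if it meets $X$ and there is no action $K'$ meeting $X$ with $K\prec_XK'$.
It is \emph{optimal} if it is optimal under $H_m$.\footnote{This is the semantics of~\cite[Section 2]{SA21}. The pseudocode of Algorithm~1 in that paper compares the endpoints of value ranges by a strict inequality, which can give a different answer when two ranges touch. We follow the semantics.}

\paragraph{Formulas.}
With $\phi$ ranging over CTL$^*$, the formulas are
\[
A::=\phi\mid\neg A\mid A\land A\mid\Next A\mid\cstit{A}\mid\dstit{A}\mid\Ought{A}\mid\odot(\cstit{A}/\phi).
\]
Let $|A|_m\subseteq H_m$ be the set of histories along which $A$ holds at $m$.
CTL$^*$ and the Boolean connectives have their usual meaning, and $|\Next A|_m$ is the union of $|A|_{m'}$ over the immediate successors $m'$ of $m$.
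The set $|\cstit{A}|_m$ is the union of the actions contained in $|A|_m$.
The set $|\dstit{A}|_m$ is the same, except that it is empty if $|A|_m=H_m$.
The obligation $\Ought{A}$ holds along all of $H_m$ if every optimal action is contained in $|A|_m$, and along none of it otherwise.
The conditional obligation is defined likewise, using the actions that are optimal under $|\phi|_m$.
The \emph{model checking problem} is to decide, given $T$, $m$ and $A$, whether $|A|_m=H_m$.

\paragraph{Welfare.}
A set or function is \emph{semialgebraic} if it is first-order definable in the ordered field $\R$ without parameters.
Algorithms receive it as a defining formula.

\begin{definition}[Welfare automaton]
A \emph{welfare automaton} is a stit automaton with $k$ \emph{parties}.
Party $j$ has weights $w_j:\Delta\to\Q$, a rational discount factor $\gamma_j\in(0,1)$, and the payoff
\[
z_j(\xi)=\sum_{i\geq0}\gamma_j^i\,w_j(\xi[i]).
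\]
The value of an execution is $\lambda(\xi)=W(z(\xi))$.
Here the \emph{welfare function} $W:D\to\R$ is continuous and semialgebraic, and $D\subseteq\R^k$ is a product of open intervals that contains every payoff vector $z(\xi)$.
\end{definition}
This is an instance of the definition in~\cite{SA21}, since a rational vector can be coded as one weight.
The parties need not be agents: they may be affected by decisions without making any.
We use the maximum norm on $\R^k$.

\begin{definition}[Regular welfare]
Let $p\in(1,2]$ be rational.
A welfare function is \emph{$p$-regular} if:
\begin{enumerate}
\item[(W1)] it is concave and differentiable;
\item[(W2)] for every compact box $D_0\subset D$ there is a $\Lambda$ such that, for all $v,v'\in D_0$,
\[
|W(v')-W(v)-\nabla W(v)\cdot(v'-v)|\leq\Lambda\|v'-v\|^p;
\]
\item[(W3)] each non-empty set $C_g=\{v\in D:\nabla W(v)=g\}$ is the intersection of $D$ with an affine subspace.
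\end{enumerate}
\end{definition}

\begin{proposition}
Every concave real-analytic welfare function is $2$-regular.
\end{proposition}
\begin{proof}
Taylor's theorem gives (W2).
A non-empty $C_g$ is the set of maximizers of the concave function $W(v)-g\cdot v$.
It is therefore convex, and has non-empty interior in its affine hull $F$.
The analytic function $W(v)-g\cdot v$ is constant on that interior, hence on the connected set $F\cap D$.
So $C_g=F\cap D$.
\end{proof}

This covers the mean minus a positive rational multiple of the variance.
On $(0,\infty)^k$, it covers Nash welfare $(z_1\cdots z_k)^{1/k}$ and all power means with rational exponent at most $1$.
We also use the function
\begin{equation}
\label{eq:Wp}
W_p(z)=z_1+z_2+z_3+z_4-|z_1-z_2|^p-|z_3-z_4|^p
\end{equation}
on $\R^4$, which penalizes inequality within each of two pairs.
It is $p$-regular, because the derivative of $|t|^p$ is strictly increasing and H\"older continuous with exponent $p-1$.
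In particular, its non-empty sets $C_g$ are obtained by fixing $z_1-z_2$ and $z_3-z_4$.

\section{Model Checking below the Threshold}
\label{sec:mc}

\begin{theorem}
\label{thm:decidable}
Let $p\in(1,2]$ be rational.
Model checking of DAU is decidable on welfare automata that have a $p$-regular welfare function and satisfy $\gmin>\gmax^p$.
In particular, it is decidable for concave analytic welfare functions when $\theta<2$.
\end{theorem}

The algorithm of~\cite{SA21} computes both extreme values of each action.
We compute only the minimum, and decide whether the maximum is \emph{at most} a given number.
This suffices for Eq.~\eqref{eq:order}.
Section~\ref{sec:nash} shows that computing the maximum exactly would solve an open problem.

We use the following standard facts.
First-order statements about $\R$ with real algebraic parameters are decidable, and a non-empty set defined by such a formula contains a point with algebraic coordinates~\cite{BPR06}.
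In particular, $W$ and $\nabla W$ take computable algebraic values at algebraic points.
A differentiable concave function on an open convex set has a continuous gradient and lies below each of its tangents~\cite[Section 25]{Roc70}:
\[
W(v')\leq L_v(v'):=W(v)+\nabla W(v)\cdot(v'-v).
\]
If equality holds, then $v'$ minimizes $L_v-W$ on the open set $D$. Hence
\begin{equation}
\label{eq:touch}
W(v')=L_v(v')\quad\Longrightarrow\quad\nabla W(v')=\nabla W(v)\ \text{ and }\ L_{v'}=L_v.
\end{equation}

\subsection{Linear Objectives}
A \emph{graph} is a finite rooted directed multigraph whose edges carry weight vectors in $\Q^k$, and in which every vertex has an outgoing edge.
Its edge set is denoted by $E$.
Paths start at the root, and are infinite unless we say otherwise.
A \emph{lasso} is an ultimately periodic path.
Its payoff vector is rational and computable.

For a finite path $u$, let $[u]$ be the set of paths that extend it.
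These sets generate a compact topology on the paths, and each contains a lasso.
With $M=2\max_{j,e}|w_j(e)|/(1-\gmax)$, we have
\begin{equation}
\label{eq:diam}
\|z(\xi)-z(\xi')\|\leq M\gmax^{|u|}\qquad\text{for all }\xi,\xi'\in[u].
\end{equation}

The first lemma is a quantitative form of a known fact about sums with several discount factors~\cite{FS94,CFW13,BH23,BPSTT26}.
We include a proof because we need the size of the loss in (b).

\begin{lemma}
\label{lem:linear}
For every graph and every $g\in\R^k$ there are an integer $N_g$, a number $\epsilon_g>0$, and a set $E_g\subseteq E$ containing an outgoing edge of each vertex, with the following properties.
Let $[u]_g$ be the set of paths that extend $u$ using only edges of $E_g$.
If $|u|\geq N_g$, $\xi\in[u]$ and $\xi'\in[u]_g$, then
\begin{enumerate}
\item[(a)] $g\cdot z(\xi)\leq g\cdot z(\xi')$;
\item[(b)] $g\cdot z(\xi)\leq g\cdot z(\xi')-\epsilon_g\gmin^i$ for every $i\geq|u|$ with $\xi[i]\notin E_g$.
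\end{enumerate}
Moreover, some lasso maximizes $g\cdot z$ over all paths.
If $g$ is algebraic, then $N_g$, $\epsilon_g$, $E_g$ and this lasso are computable.
\end{lemma}
\begin{proof}
Let $\beta_1>\dots>\beta_r$ be the distinct discount factors, and put $f_s(e)=\sum_{j:\gamma_j=\beta_s}g_jw_j(e)$.
Start with $E^0=E$.
For $s=1,\dots,r$, let $V_s(q)$ be the largest $\beta_s$-discounted sum of $f_s$ that can be collected from the vertex $q$ using edges of $E^{s-1}$.
For each edge $e\in E$, from $q$ to $q'$, put
\[
\ell_s(e)=V_s(q)-f_s(e)-\beta_sV_s(q'),
\]
and let $E^s=\{e\in E^{s-1}:\ell_s(e)=0\}$.
By the Bellman equation, $\ell_s\geq0$ on $E^{s-1}$, and $E^s$ contains an outgoing edge of each vertex.
Set $E_g=E^r$.
With $q_0$ the root, telescoping gives
\[
g\cdot z(\xi)=\sum_sV_s(q_0)-\sum_{i\geq0}\ \sum_s\beta_s^i\,\ell_s(\xi[i]).
\]
For $e\in E_g$, the sum $\sum_s\beta_s^i\ell_s(e)$ is zero.
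For $e\notin E_g$, let $s$ be least with $e\notin E^s$.
Then $\ell_s(e)>0$, and $\ell_{s'}(e)=0$ for $s'<s$.
Choose $N_g$ so that $\sum_{s'>s}(\beta_{s'}/\beta_s)^{N_g}|\ell_{s'}(e)|\leq\ell_s(e)/2$ for all these edges.
Let $\epsilon_g$ be the least of the numbers $\ell_s(e)/2$, or $1$ if $E_g=E$.
An edge outside $E_g$ taken at time $i\geq N_g$ then loses at least $\epsilon_g\gmin^i$.
This proves (a) and (b).

Fix one outgoing edge in $E_g$ at each vertex, and extend every finite path of length $N_g$ along these edges.
By (a), one of the resulting lassos is a maximizer.
Finally, each $V_s$ is attained by a choice of one outgoing edge per vertex.
So for algebraic $g$, the construction takes finitely many operations on algebraic numbers.
\end{proof}

Each of $[u]$ and $[u]_g$ is itself the path set of a graph, namely a line that spells $u$ followed by a copy of $E$ or $E_g$.
We can therefore optimize linear objectives over these sets too.
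Let $\Aff_g(u)$ be the affine hull of the payoff vectors of $[u]_g$.

\begin{lemma}
\label{lem:hull}
The space $\Aff_g(u)$ is defined by rational linear equations, which can be computed from $u$ and $E_g$.
\end{lemma}
\begin{proof}
Let $F$ initially consist of the payoff vector of one lasso in $[u]_g$.
For each of a finite set of rational equations $h\cdot v=c$ defining $F$, find lassos that maximize and minimize $h\cdot z$ over $[u]_g$.
If one of them violates the equation, replace $F$ by the affine hull of $F$ and that lasso's payoff vector, and repeat.
The dimension can increase at most $k$ times.
When no equation is violated, $F=\Aff_g(u)$.
\end{proof}

\subsection{Extremal Welfare}
Fix a graph whose payoff vectors lie in $D$.
Assume that $W$ is $p$-regular and that $\gmin>\gmax^p$.
The smallest box $D_0$ containing all payoff vectors is a compact subset of $D$, and is computable by Lemma~\ref{lem:linear}.
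We find a constant $\Lambda$ for (W2) by testing successive integers.
We then increase each $N_g$ so that
\begin{equation}
\label{eq:gap}
\epsilon_g\gmin^i>\Lambda\,(M\gmax^i)^p\qquad\text{for all }i\geq N_g.
\end{equation}
This is the only use of the assumption on the discount factors.

Both procedures below enumerate finite paths $u$ on which a bound has been certified, and stop when the sets $[u]$ found so far cover all paths.
Covering is decidable, since it suffices to inspect the finite paths as long as the longest $u$.
By compactness, such a search stops if every path has a certified prefix.

\begin{proposition}
\label{prop:max}
Given an algebraic number $c$, it is decidable whether $W(z(\xi))\leq c$ for all paths $\xi$.
\end{proposition}
\begin{proof}
If the bound fails, then by continuity it fails on a lasso, which we can find by enumeration.
We run a second search in parallel.
Call $u$ \emph{capped} if there is an algebraic $v\in D$ such that $L_v(z(\xi))\leq c$ for all $\xi\in[u]$.
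By Lemma~\ref{lem:linear}, the capped paths can be enumerated.
Since $W\leq L_v$, a cover by capped paths proves the bound.
It remains to show that if the bound holds, then every path $\xi$ has a capped prefix.
Write $z=z(\xi)$.

\underline{Case 1: $W(z)<c$.}
The map $(v,v')\mapsto L_v(v')$ is continuous and is less than $c$ at $(z,z)$.
By Eq.~\eqref{eq:diam}, a rational $v$ close to $z$ caps all sufficiently long prefixes of $\xi$.

\underline{Case 2: $W(z)=c$.}
Let $g=\nabla W(z)$, which is not yet known to be algebraic.
Suppose that $\xi[i]\notin E_g$ for some $i\geq N_g$.
Let $\xi'$ share the first $i$ edges of $\xi$ and then stay in $E_g$.
By (W2), Lemma~\ref{lem:linear}(b), and Eqs.~\eqref{eq:diam} and~\eqref{eq:gap},
\[
W(z(\xi'))\geq c+\epsilon_g\gmin^i-\Lambda(M\gmax^i)^p>c,
\]
a contradiction.
So $\xi\in[u]_g$, where $u$ is its prefix of length $N_g$.

By Lemma~\ref{lem:linear}(a), the tangent $L_z$ is at most $c$ on the payoff vectors of $[u]$, and equals $c$ on $\Aff_g(u)$.
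The set $\{v\in\Aff_g(u)\cap D:W(v)=c\}$ contains $z$.
By Lemma~\ref{lem:hull} it is definable with algebraic parameters, so it contains an algebraic point $v$.
Then $W(v)=c=L_z(v)$, and Eq.~\eqref{eq:touch} gives $L_v=L_z$.
Thus $v$ caps $u$.
\end{proof}

\begin{proposition}
\label{prop:min}
The minimum $\mu$ of $W(z(\xi))$ over all paths is attained by a lasso, and is a computable algebraic number.
\end{proposition}
\begin{proof}
Let $\xi$ be any path attaining $\mu$, and put $z=z(\xi)$ and $g=\nabla W(z)$.
Every path $\xi'$ satisfies
\begin{equation}
\label{eq:sandwich}
\mu\leq W(z(\xi'))\leq\mu+g\cdot(z(\xi')-z).
\end{equation}
Hence $\xi$ minimizes the linear objective $g\cdot z(\cdot)$.
For any other minimizer $\xi'$ of this objective, Eq.~\eqref{eq:sandwich} holds with equality.
So $\xi'$ has welfare $\mu$, and $z(\xi')\in C_g$ by Eq.~\eqref{eq:touch}.
By Lemma~\ref{lem:linear}, one such $\xi'$ is a lasso.
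It follows that $\mu$ and $g$ are algebraic.

It now suffices to give a search that, for algebraic $c$, stops exactly when $c\leq\mu$.
Indeed, we can interleave these searches over the welfare values $c$ of all lassos, and the first to stop has $c=\mu$.
Call $u$ \emph{floored} if one of the following holds:
\begin{enumerate}
\item[(i)] for some lasso $\zeta\in[u]$, we have $W(v)\geq c$ for all $v\in D_0$ with $\|v-z(\zeta)\|\leq M\gmax^{|u|}$;
\item[(ii)] for some algebraic $g$ with $N_{-g}\leq|u|$, we have $W(v)\geq c$ and $\nabla W(v)=g$ for all $v\in\Aff_{-g}(u)\cap D$.
\end{enumerate}
By Lemmas~\ref{lem:linear} and~\ref{lem:hull}, the floored paths can be enumerated.

We first show that if $u$ is floored, then every $\xi\in[u]$ has welfare at least $c$.
Under (i), this follows from Eq.~\eqref{eq:diam}.
Under (ii), it is immediate if $\xi\in[u]_{-g}$.
Otherwise, let $i\geq|u|$ be least with $\xi[i]\notin E_{-g}$.
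Let $\xi'$ share the first $i$ edges of $\xi$ and then stay in $E_{-g}$.
Then $\xi'\in[u]_{-g}$, so $W(z(\xi'))\geq c$ and $\nabla W(z(\xi'))=g$.
Lemma~\ref{lem:linear}(b) gives $g\cdot(z(\xi)-z(\xi'))\geq\epsilon_{-g}\gmin^i$.
By (W2) and Eq.~\eqref{eq:gap},
\[
W(z(\xi))\geq c+\epsilon_{-g}\gmin^i-\Lambda(M\gmax^i)^p>c.
\]

Conversely, let $c\leq\mu$.
We show that every path $\xi$ has a floored prefix.
If $W(z(\xi))>c$, its long prefixes satisfy (i) by continuity.
Otherwise $W(z(\xi))=c=\mu$, and the first paragraph applies to $\xi$.
So $g=\nabla W(z(\xi))$ is algebraic, and $\xi$ minimizes $g\cdot z(\cdot)$.
Let $u$ be its prefix of length $N_{-g}$.
By Lemma~\ref{lem:linear}(a), every path in $[u]_{-g}$ is also a minimizer, so its payoff vector lies in $C_g$.
By (W3), $\Aff_{-g}(u)\cap D\subseteq C_g$.
Now $W(v)-g\cdot v$ is constant on $C_g$, and $g\cdot v$ is constant on $\Aff_{-g}(u)$.
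Hence $W=\mu$ on $\Aff_{-g}(u)\cap D$, and (ii) holds.
\end{proof}

\subsection{Checking Arbitrary Formulas}
\begin{proof}[Proof of Theorem~\ref{thm:decidable}]
We first decide $Z\leq Y$ for $\omega$-regular sets of executions $Z,Y\subseteq\Delta^\omega$.
If either set is empty, the answer is yes.
Otherwise, take a B\"uchi automaton for $Y$ with one initial state, and delete the states from which it accepts nothing.
Giving each edge the weights of its letter produces a graph.
Every member of $Y$ labels a path of this graph, and the label of every path is a limit of members of $Y$, hence an execution.
By continuity, the infimum and supremum of $\lambda$ on $Y$ are the minimum and maximum welfare in the graph.
The same holds for $Z$.
We compute $c=\inf_Y\lambda$ by Proposition~\ref{prop:min}, and decide whether $\sup_Z\lambda\leq c$ by Proposition~\ref{prop:max}.

Next we construct a B\"uchi automaton for $|A|_m$, for any given $m$, by recursion on $A$.
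For CTL$^*$ formulas this is standard~\cite{CGP99}.
Boolean connectives and $\Next$ need only complements and finite unions.
There are finitely many actions and background states at $m$, and all are $\omega$-regular.
So \textit{cstit} and \textit{dstit} need finitely many inclusion tests.
An obligation, conditional or not, needs in addition finitely many emptiness tests and comparisons $K\cap S\cap X\leq K'\cap S\cap X$ of $\omega$-regular sets.
Finally, we test whether $|A|_m=H_m$.
\end{proof}

\section{Undecidable Obligations}
\label{sec:lower}
We now show that the bound on the spread, smoothness and concavity are each needed in Theorem~\ref{thm:decidable}.
Besides $W_p$, we use
\[
W_{\mathrm{Gini}}(z)=\sum_{i,j=1}^4\min(z_i,z_j)
\qquad\text{and}\qquad
W_{\mathrm{nc}}(z)=\sum_{j=1}^5z_j+\tfrac14z_4^2-(z_1-z_2z_3)^2 .
\]
The first is Gini welfare~\cite{Weymark81}, up to a constant factor.
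It is concave and symmetric, but not differentiable.
The second is a polynomial that is not concave.
All our lower bounds use the one formula
\[
\Phi=\Ought{\Next\,\mathsf{safe}}.
\]

\begin{theorem}
\label{thm:undecidable}
Fix a rational $\gamma\in(0,1)$.
For (a) and (b), also fix a rational $\delta\in(0,\gamma)$ such that $\theta=\ln\delta/\ln\gamma$ is rational.
Deciding whether $\Phi$ holds at the root of a deterministic welfare automaton with one agent is $\Pi^0_1$-hard in each of the following cases:
\begin{enumerate}
\item[(a)] welfare $W_p$ and discount factors $(\gamma,\delta,\gamma,\delta)$, for any fixed rational $p\in(1,2]$ with $p\leq\theta$;
\item[(b)] welfare $W_{\mathrm{Gini}}$ and discount factors $(\gamma,\delta,\gamma,\delta)$;
\item[(c)] welfare $W_{\mathrm{nc}}$ and the common discount factor $\gamma$.
\end{enumerate}
In each case, the welfare function is strictly increasing in every coordinate on a box that contains all payoff vectors of the hard instances.
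\end{theorem}

A deterministic welfare automaton is the reachable part of the product, synchronized on actions, of $k$ discounted-sum automata that differ only in their weights and discount factors.
Each factor of our hard instances therefore lies within the scope of~\cite{SA21}.

\subsection{Storing a Queue in Two Payoffs}
\paragraph{Queue machines.}
A queue machine has finitely many control states, including an initial state $s_0$ and a final state $s_f$.
Each instruction leads from one control state to another and either writes or reads a letter from $\{1,2\}$.
A finite sequence of consecutive instructions starting at $s_0$ is \emph{legal} if its $j$th read, whenever there is one, comes after its $j$th write and has the same letter.
The machine \emph{halts} if some legal sequence ends in $s_f$.
Queue machines simulate Turing machines, so halting is $\Sigma^0_1$-complete (see, e.g., \cite{BZ83}).

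We make two changes that do not affect halting.
We add loops at $s_f$ that read either letter, so that a halting machine can finish with an empty queue.
We also add a write from $s_0$ to a new state with no outgoing instructions.

\paragraph{The automaton.}
For (a) and (b), choose integers $b>a\geq1$ with $b/a=\theta$, large enough that
\[
\rho:=\gamma^b=\delta^a\leq1/50.
\]
A payment at time $al$, discounted by $\delta$, is then worth as much as the same payment at the later time $bl$, discounted by $\gamma$.
We let writes pay an impatient party and reads pay a patient one, so that equal payoffs force the reads to repeat the writes.

At time $0$, the agent chooses between \textit{stop} and \textit{go}.
The action \textit{stop} leads to an absorbing state, which is the only state labeled $\mathsf{safe}$.
After \textit{go}, the automaton records a control state, initially $s_0$, and the time modulo $ab$.
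At each time $i\geq1$, the agent does one of the following:
\begin{itemize}
\item it waits;
\item if $a$ divides $i$, it executes a write instruction of the current control state;
\item if $b$ divides $i$, it executes a read instruction of the current control state;
\item if $b$ divides $i$ and the control state is $s_f$, it \emph{finishes}, and enters an absorbing state.
\end{itemize}
The automaton does not check legality.
Each transition has its own action, and states also record the last option taken, so that there are no parallel transitions.

Given an execution, let $y_l$ be the letter written at time $al$ and $x_l$ the letter read at time $bl$, with $0$ standing for no letter.
Put
\[
x=\sum_{l\geq1}x_l\gamma^{bl}=\sum_{l\geq1}x_l\rho^l,\qquad
y=\sum_{l\geq1}y_l\delta^{al}=\sum_{l\geq1}y_l\rho^l,\qquad
d=x-y.
\]
Let $n$ be the time at which the agent finishes.
If it never does, put $n=\infty$ and $\gamma^n=\delta^n=0$.
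We have $0\leq x,y\leq2/49$ and $\delta^n\leq\gamma^n\leq1/50$.

By weighting the reads, the finishing transitions and the two initial transitions, we can give a party with discount factor $\gamma$ any rational affine function of $x$ and $\gamma^n$ as its payoff.
Likewise, a party with discount factor $\delta$ can receive any rational affine function of $y$ and $\delta^n$.

\paragraph{The automaton for a common discount factor.}
For (c), take $\delta=\gamma$ and $a=b$, again with $\rho=\gamma^a\leq1/50$.
Before it can execute an instruction or finish, the agent must now take an action \textit{mark}.
It can do so only once, at a positive multiple $n_0$ of $a$.
Put $t=\gamma^{n_0}\leq1/50$, or $t=0$ if it never marks.
Payoffs can now be any rational affine functions of $x$, $y$, $t$ and $\gamma^n$.
In this case we define $d=x-ty$.

\begin{lemma}
\label{lem:queue}
For both automata:
\begin{enumerate}
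\item[(i)] if some execution has $|d|<\gamma^n/2$, then the machine halts;
\item[(ii)] if the machine halts, then some execution has $n<\infty$ and $d=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with the first automaton.

(i) The hypothesis implies $n<\infty$.
If $l$ is least with $x_l\neq y_l$, then
\[
|d|\geq\rho^l\Bigl(1-\frac{2\rho}{1-\rho}\Bigr)>\frac{\gamma^{bl}}{2},
\]
so $bl>n$.
Thus $x_l=y_l$ for all $l\leq n/b$, and this range contains the index of every read.
Hence, if the $j$th non-zero term of $(x_l)$ has index $l$, then the $j$th non-zero term of $(y_l)$ has the same index and the same value.
That write happens at time $al$, before the read at time $bl$.
The executed instructions therefore form a legal sequence ending in $s_f$.

(ii) Take a legal sequence that ends in $s_f$ and has as many reads as writes.
We assign increasing positive rational times to its instructions, in order.
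A write at time $\tau$ becomes \emph{due} at time $\theta\tau>\tau$.
We maintain the invariant that all unread writes are due strictly after the last assigned time.
A write receives any rational time after the last assigned time and before all pending due times.
A read receives the earliest pending due time.
Due times strictly increase with the order of writing, so this is the due time of the matching write, and the invariant is preserved.

Multiply all times by an integer that makes every write time a multiple of $a$.
A letter written at time $al$ is then read at time $bl$.
Let the agent follow this schedule, wait in between, and finish at a later multiple of $b$.
Then $x_l=y_l$ for all $l$, so $d=0$.

For the second automaton, $ty=\sum_ly_l\rho^{l+n_0/a}$.
The proof of (i) applies to this shifted sequence, and matches a read at time $al$ with a write at the earlier time $al-n_0$.
For (ii), place \textit{mark} at time $1$ and all instructions after it, and let a write at time $\tau$ become due at time $\tau+1$.
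Multiply all times by an integer that makes them multiples of $a$.
Every letter is then read exactly $n_0$ steps after it is written, so $x=ty$.
\end{proof}

\subsection{Choosing the Payoffs}
\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
Let $c$ be the value of the unique execution that begins with \textit{stop}.
That execution has $x=y=0$ and $n=\infty$.
In each case we choose the payoffs so that:
\begin{enumerate}
\item[(P1)] $\lambda>c$ implies $|d|<\gamma^n/2$;
\item[(P2)] $n<\infty$ and $d=0$ imply $\lambda>c$;
\item[(P3)] $n=\infty$ and $d\neq0$ imply $\lambda<c$.
\end{enumerate}
These properties prove hardness as follows.
Consider an execution that begins with \textit{go}, marks if necessary, writes one letter and then waits forever.
By (P3), its value is less than $c$.
So \textit{go} does not weakly dominate \textit{stop}, and \textit{stop} is optimal.
It follows that \textit{go} fails to be optimal exactly when all its executions have value at most $c$.
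By (P1), (P2) and Lemma~\ref{lem:queue}, this happens exactly when the machine does not halt.
Since \textit{stop} guarantees $\Next\,\mathsf{safe}$ and \textit{go} does not, $\Phi$ holds at the root iff the machine does not halt.

\underline{Case (a).}
Put $B=\delta^n/4$ and $z=(x,\ y+B,\ -x,\ -y+B)$.
Then $c=0$ and
\[
\lambda=2B-|d-B|^p-|d+B|^p\leq2B-2|d|^p,
\]
by convexity of $|\cdot|^p$.
This gives (P3).
If $\lambda>0$, then $|d|^p<\gamma^{\theta n}/4\leq(\gamma^n/2)^p$, because $p\leq\theta$ and $p\leq2$.
This gives (P1).
If $n<\infty$ and $d=0$, then $\lambda=2(B-B^p)>0$, which is (P2).
All payoff vectors lie in $(-\frac18,\frac18)^4$, where each partial derivative of $W_p$ is at least $1-p\,4^{1-p}>0$.

\underline{Case (b).}
Put $B=\gamma^n/2$ and $z=(x,\ y,\ 1-3x+B,\ 1-3y)$.
Both $z_1$ and $z_2$ are smaller than both $z_3$ and $z_4$, so
\begin{align*}
\lambda&=6(z_1+z_2)+2(z_3+z_4)-|z_1-z_2|-|z_3-z_4|\\
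&=4+2B-|d|-|3d-B|\ \leq\ 4+3B-4|d|.
\end{align*}
Here $c=4$, and the inequality gives (P1) and (P3).
If $d=0$, then $\lambda=4+B$, which gives (P2).
Gini welfare is strictly increasing in each coordinate everywhere.

\underline{Case (c).}
Put $z=(x,\ y,\ t,\ \gamma^n,\ -x-y-t-\gamma^n)$.
Then $c=0$ and $\lambda=(\gamma^n/2)^2-d^2$, which gives all three properties.
All payoff vectors lie in $(-\frac18,\frac18)^5$, where each partial derivative of $W_{\mathrm{nc}}$ exceeds $\frac12$.
\end{proof}

Together, Theorems~\ref{thm:decidable} and~\ref{thm:undecidable}(a) locate the threshold for $W_p$.

\begin{corollary}
\label{cor:threshold}
Fix rationals $p\in(1,2]$ and $0<\delta\leq\gamma<1$ such that $\ln\delta/\ln\gamma$ is rational.
Model checking of DAU with welfare $W_p$ and discount factors $(\gamma,\delta,\gamma,\delta)$ is decidable if and only if $\delta>\gamma^p$.
\end{corollary}

The running time in~\cite{SA21} is stated in terms of the cost $c_\lambda$ of finding extreme values.
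For the accumulation functions of Theorem~\ref{thm:undecidable}, no algorithm finds the maximum in a form that can be compared exactly with a rational number.
Theorem proving does not help either.
The automata that have the obligation $\Phi$ are not recursively enumerable, so no sound and effective proof system certifies all of them.

\section{Case Study: Nash Welfare}
\label{sec:nash}
Theorem~\ref{thm:decidable} applies to Nash welfare with positive payoffs when $\theta<2$.
We do not prove undecidability for Nash welfare at larger spreads.
We show instead that going further would solve an open problem.

Let $\mathcal{C}_\gamma=\{\sum_{i\geq0}b_i\gamma^i:b_i\in\{0,1\}\}$.
The \emph{target discounted-sum problem} asks, given rationals $\gamma\in(0,1)$ and $t$, whether $t\in\mathcal{C}_\gamma$~\cite{BHO15}.
It is decidable when $\gamma\geq1/2$ or $1/\gamma$ is an integer, and is open in general~\cite{BHO15,BGRRV26}.

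\begin{proposition}
\label{prop:nash}
Given rationals $\gamma\in(0,\frac12)$, $\delta\in(0,\gamma^2]$ and $t\in[0,1/(1-\gamma)]$, one can construct an automaton with Nash welfare and discount factors $(\gamma,\gamma,\delta)$ such that $\Phi$ holds at its root iff $t\in\mathcal{C}_\gamma$.
\end{proposition}
\begin{proof}
Put $e_0=\gamma/(1-\gamma)$, $e_1=1$ and $r=(e_1-e_0)/2>0$.
The complement of $\mathcal{C}_\gamma$ in $[0,1/(1-\gamma)]$ is the union of the open \emph{gaps} $\sum_{i<n}b_i\gamma^i+\gamma^n(e_0,e_1)$, over all $n\geq0$ and $b_i\in\{0,1\}$.
Let $J=\lceil1/\gamma\rceil$ and $\kappa=r(1-\gamma)^2/(J\gamma^2)$.

As before, the agent first chooses \textit{stop}, which leads to $\mathsf{safe}$, or \textit{go}.
We number the steps after \textit{go} from $0$, and compensate by dividing each party's weights on these steps by its discount factor.
After \textit{go}, the agent produces a $\gamma$-discounted sum $x$ in five phases:
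\begin{enumerate}
\item any number $n\geq0$ of terms from $\{0,1\}$;
\item either the term $e_0$, which fixes the sign $\sigma=1$, or the term $e_1$, which fixes $\sigma=-1$;
\item any number of zeros;
\item the term $\sigma r$, at a step that we call $N$;
\item terms from $\{0,\sigma\kappa,\dots,\sigma J\kappa\}$, forever.
\end{enumerate}
If it remains in phase 1 or 3 forever, put $N=\infty$ and $\delta^N=0$.

Since $J\geq1/\gamma-1$, the sums $\sum_{i\geq0}j_i\gamma^i$ with $j_i\in\{0,\dots,J\}$ fill the interval $[0,J/(1-\gamma)]$.
So phase 5 contributes $\sigma$ times an arbitrary number in $[0,r\gamma^{N-1}-r\gamma^N]$.
Phases 1 and 2 select a gap and one of its ends.
For a given finite $N\geq n+1$, the sum $x$ ranges over the points of this gap whose distance from that end lies in $[r\gamma^N,r\gamma^{N-1}]$.
The gap has length $2r\gamma^n$.
Hence $x$ has distance at least $r\gamma^N$ from $\mathcal{C}_\gamma$, and every point of every gap arises with some finite $N$.

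Put $B=r^2\delta^N/4$.
Let the payoffs be $(2,2,1)$ after \textit{stop}, and $(2+x-t,\ 2-x+t,\ 1+B)$ after \textit{go}.
They are positive, because $x,t\in[0,2)$.
An execution has higher welfare than \textit{stop} iff
\[
(x-t)^2(1+B)<4B.
\]
This inequality implies $N<\infty$ and $|x-t|<r\gamma^N$, so $t\notin\mathcal{C}_\gamma$.
Conversely, if $t\notin\mathcal{C}_\gamma$, it holds for an execution with $x=t$ and $N<\infty$.
Finally, some execution that remains in phase 1 has $x\neq t$, and so is worse than \textit{stop}.
As in the proof of Theorem~\ref{thm:undecidable}, $\Phi$ holds iff no execution is better than \textit{stop}, that is, iff $t\in\mathcal{C}_\gamma$.
\end{proof}

The same construction explains why Section~\ref{sec:mc} avoids computing maxima.
Keep only phase 1 and the first two parties, so that $\theta=1$.
The maximum Nash welfare after \textit{go} equals $2$ iff $t\in\mathcal{C}_\gamma$.
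Exact value ranges, as used in~\cite{SA21}, would thus solve the target discounted-sum problem on automata whose obligations Theorem~\ref{thm:decidable} already decides.

\section{Related Work}
\label{sec:related}
\textbf{Verification of obligations.}
DAU is due to Horty~\cite{Horty01}.
Stit automata and their model checking problem are due to Shea-Blymyer and Abbas~\cite{SA20,SA21}.
The decision procedures of Murakami~\cite{Murakami04} and of Lyon and van Berkel~\cite{LvB24} concern validity in atemporal deontic stit logic, where values are not generated by a system model.

\textbf{Several discount factors.}
Feinberg and Shwartz~\cite{FS94} showed that a linear combination of discounted sums has an optimal policy that is eventually stationary.
Chatterjee, Forejt and Wojtczak~\cite{CFW13} studied multi-objective versions on graphs and Markov decision processes.
Bahmani et al.~\cite{BPSTT26} optimize additive welfare under different discount factors, in polynomial time when the factors are not too close.
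The proof of Lemma~\ref{lem:linear}, which breaks ties in order of patience, follows this line of work.
Linear objectives need no bound on the spread.
To our knowledge, both the exact procedure for nonlinear welfare and the threshold are new.

\textbf{Nonlinear welfare.}
Fan et al.~\cite{FPTF23} apply a welfare function to the discounted payoffs of each trajectory, as we do, with a common discount factor.
They prove that maximizing Nash welfare is APX-hard, even in deterministic environments, when the number of parties is part of the input.
Our undecidability results concern other welfare functions and exact comparisons, and use four or five parties.

\textbf{Undecidability with discounting.}
Boker and Hefetz~\cite{BH23} prove that comparing nondeterministic discounted-sum automata is undecidable when discount factors vary from transition to transition.
They also prove decidability when each automaton has one discount factor with an integer reciprocal.
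In our reductions every party has a constant discount factor, and $1/2$ and $1/4$ suffice.
Comparing two words through the numbers that they encode is a familiar device, used for self-affine sets by Dube~\cite{Dube93} and by Jolivet and Kari~\cite{JK14}.
The scheduling in Lemma~\ref{lem:queue} adapts the encoding of a channel by a fixed delay in timed systems~\cite{OW05}.
Here the delay comes from the parties' different patience, or in case (c) from a product of payoffs, and the welfare function enforces it.

\section{Conclusions}
\label{sec:conclusions}
Model checking of DAU extends to every concave, analytic and semialgebraic welfare function of discounted sums, provided that every party's discount rate is less than twice every other's.
The constant two cannot be improved, and the statement fails without smoothness or without concavity.
The choice of how to combine the parties' interests can therefore decide whether obligations are verifiable at all.

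Several questions remain.
Our algorithm terminates by compactness, and we have no bound on its running time.
We have not settled irrational spreads above the threshold, or Nash welfare with $\theta\geq2$.
Finally, the lower bounds rely on exact comparisons, since Eq.~\eqref{eq:diam} allows extreme values to be approximated to any precision.
A notion of dominance with an explicit tolerance may therefore be useful for systems whose parties differ widely in patience.

\end{document}
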